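# ON CHOOSING THE KERNEL BY LIKELIHOOD CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let likelihood cross-validation choose the entire kernel of a density estimator from the class of all radially nonincreasing densities on $\mathbb R^d$, and then mix in a fixed heavy-tailed density with weight $1/n$. Suppose the sampled density $f$ satisfies $\int(|x|^\delta+f^\delta)f<\infty$ for some $\delta>0$. We prove that the resulting Kullback–Leibler loss is asymptotically the least attainable in the class, almost surely and in mean. No smoothness is required. We also identify the selected kernel in two cases. For smooth densities on an interval which vanish like powers greater than three at its ends, the rescaled kernel converges to Epanechnikov's. For smooth positive densities with tails of order $|x|^{-\alpha}$, it grows a tail which copies the spherically averaged tail of $f$. It then improves, by a constant factor, on every fixed kernel in the class with a finite $\alpha$th moment, even when that kernel is given its best window.

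*Key words and phrases.* Density estimation, Kullback–Leibler loss, likelihood cross-validation, optimal kernel, oracle inequality.

## 1. Introduction and discussion

Our aim is to show that likelihood cross-validation can be trusted with the choice of the kernel as well as the window, and to find out which kernel it chooses. This section describes the problem, the estimator and the main conclusions.

**1.1. Loss, cross-validation and the kernel.** Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. We absorb the window into the kernel. For a probability density $K$, put
$$\hat f(x|K)=n^{-1}\sum_{j}K(x-X_j),\qquad L_n(K)=\int f\log\{f/\hat f(\cdot|K)\},\qquad l_n(K)=EL_n(K).$$
The cross-validatory criterion of [10] and [12] is
$$CV(K)=n^{-1}\sum_i\log\Big\{(n-1)^{-1}\sum_{j\ne i}K(X_i-X_j)\Big\}.$$
It is ordinarily maximised over the rescalings of one kernel.

Hall [13] showed that the outcome depends on how the tails of that kernel compare with those of $f$. A kernel with thin tails can give infinite loss and an inconsistent estimator. For two families of univariate densities he proved that sufficiently thick tails restore an optimal choice of window, and he advised using thicker kernels for thicker densities. So under this loss the kernel matters a great deal, and the right one depends on the unknown $f$. Two questions follow. Which kernel is best? Can the data find it?

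**1.2. The estimator.** Let $\mathcal K$ be the class of probability densities which are nonincreasing, left-continuous functions of $|z|$. For $d=1$ these are the symmetric unimodal kernels, at all windows. Let $\hat K$ be a measurable maximiser of $CV$ over the whole of $\mathcal K$.

Lowering $K$ to a step function with jumps at the distances $|X_i-X_j|$ leaves $CV$ unchanged and frees mass. Hence $\hat K$ is a mixture of uniform densities on the balls with these radii, and its weights maximise a concave function on a simplex.

Since $\hat K$ has bounded support, it needs one adjustment. Fix $G\in\mathcal K$ with $G(z)\ge c(1+|z|)^{-b}$ for some $b,c>0$; the Cauchy density will do. Put
$$K^+=(1-n^{-1})K+n^{-1}G .$$
Our estimator is $\hat f(\cdot|\hat K^+)$. It involves no window, penalty or sample splitting.

**1.3. Optimality.** The only assumption in our main theorem is
$$\int\{|x|^\delta+f(x)^\delta\}f(x)\,dx<\infty\quad\text{for some }\delta>0. \tag{1.1}$$
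The density may be unbounded or discontinuous, and may vanish on an arbitrary set. We prove that
$$L_n(\hat K^+)\Big/\inf_{K\in\mathcal K}L_n(K)\to1\quad\text{almost surely},$$
at a polynomial rate, together with the corresponding result for expected loss. The infimum is attained, or approached, by an oracle who knows $f$, sees the sample, and may redesign the kernel for every $n$.

**1.4. The kernel which is selected.** Section 3 treats smooth densities of the two types studied in [13].

For a density on an interval which vanishes faster than cubically at the ends, the rescaled $\hat K$ converges to the Epanechnikov kernel.

For a density with power tails, $\hat K$ has two parts of interest. One is a core on the scale of the usual window. The other is a faint tail on the scale at which observations become isolated, and far out this tail agrees with the spherical average of $f$. For Cauchy data the core has width of order $n^{-1/9}$, and well beyond distance $n^{4/9}$ the kernel imitates the Cauchy density itself. This gives Hall's advice an exact form. It also shows that the kernels recommended in [13] do not attain the best constant for such densities.

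**1.5. The main difficulty.** The class $\mathcal K$ is infinite-dimensional. Its entropy suggests a selection error of order $n^{-2/3}$, which would swamp a univariate loss of order $n^{-4/5}$. We show instead that each kernel can be replaced by a step function with very few steps, at a cost which is small *relative to the loss of that kernel*.

For this we must know that a kernel with small bias cannot be built from layers whose large biases cancel. Under squared-error loss this follows at once from Fourier transforms. Under the present loss it is the content of Proposition 2.4.

**1.6. Related work.** Consistency of the cross-validated window is studied in [2] and [4], and optimality of a modified criterion under smoothness conditions in [15]. Van der Laan, Dudoit and Keleş [21] prove Kullback–Leibler optimality for candidates bounded away from zero and infinity. Their validation sets must grow, which excludes the criterion used here.

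The idea of mixing density estimators with weights chosen by cross-validated likelihood is due to Smyth and Wolpert [19]. In their terms, $\hat K$ stacks all the uniform kernels. Dalalyan and Sebbar [5] give oracle inequalities for maximum likelihood mixtures of a fixed finite dictionary. Their main results assume densities bounded above and below, and need a compatibility condition to obtain a remainder smaller than $n^{-1/2}$.

The closest results concern squared-error loss. Stone [20] proved optimality of the cross-validated window for bounded densities. Rigollet [17] and Dalelane [6] compete with all kernels having monotone Fourier transform, and Dalelane does so by cross-validating the whole kernel. See also [18] for convex aggregation. Those arguments use the quadratic form of the loss. We know of no earlier counterpart, for Kullback–Leibler loss, of Theorem 2.3 or Theorem 3.2.

Our step functions come from a stratified form of Maurey's sampling argument [16]. Proposition 2.4 is in the spirit of the strong converse inequalities of approximation theory [9]. The moment bound (2.14) is a crude relative of those in [1], and Theorem 2.2 parallels the universal $L^1$ lower bounds in [7].

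## 2. Optimality without smoothness

Put $l_n^*=\inf_{K\in\mathcal K}l_n(K)$ and $Q_n=n^{-1}\sum\log f(X_i)$. The letters $c,C$ denote positive constants which may change from line to line. We write $\lesssim$ for inequality up to a constant factor, and take $n$ to be large throughout.

**2.1. Uniform approximation.** Raw loss, expected loss and the criterion agree over the whole class.

**THEOREM 2.1.** *Assume (1.1). There exist $C$ and $n_0$ such that, for $n\ge n_0$ and $n^{-1/2}\le\varepsilon\le1$, the following holds with probability at least $1-n^{-4}$. For every $K\in\mathcal K$,*
$$|L_n(K^+)-l_n(K^+)|+|Q_n-CV(K^+)-l_n(K^+)|\le\varepsilon\,l_n(K^+)+n^{-1}(\varepsilon^{-1}\log n)^C .$$

**2.2. A lower bound.** The next result shows that the last term is negligible.

**THEOREM 2.2.** *For every density $f$ there is $c>0$ such that, for all large $n$ and all probability densities $K$, $l_n(K)\ge cn^{-4/(d+4)}$.*

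**2.3. The main theorem.**

**THEOREM 2.3.** *Assume (1.1). For some $c>0$, with probability one, each of*
$$L_n(\hat K^+),\qquad \inf_{K\in\mathcal K}L_n(K),\qquad l_n(K)\big|_{K=\hat K^+}$$
*equals $\{1+O(n^{-c})\}\,l_n^*$. Furthermore $EL_n(\hat K^+)=\{1+O(n^{-c})\}\,l_n^*$.*

REMARK 2.1. The choice of $G$ has no first-order effect. We have not tried to optimise $c$, and we make no claim about kernels outside $\mathcal K$.

**2.4. Bias of a layer.** Write $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$.

**PROPOSITION 2.4.** *Let $f$ be any density, and let $U$ be the uniform distribution on a ball centred at the origin. Let $K$ be a probability measure with $K\ge pU$, where $0<p\le1$. If $H^2(f,f*K)\le\rho$, where $0<\rho\le\frac14$, then*
$$\int\min\{f,\ p^2(f*U-f)^2/f\}\le C\rho\{\log(1/\rho)\}^8,$$
*where $C$ depends only on $d$.*

**2.5. Proofs.** Let $F$ be the distribution with density $f$, and write $Fg=\int gf$. Let $B_r$ be the closed ball of radius $r$ about the origin, and let $|B|$ denote volume. Given a kernel $K$, a set $S$ of $m$ observations and a point $x$ with $f(x)>0$, put
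$$\zeta_j=\frac{K(x-X_j)}{mf(x)},\qquad t=\sum_{j\in S}\zeta_j,\qquad w_j=\zeta_j/t,\qquad W=\sum_{j\in S} w_j^2,$$
with $w_j=0$ if $t=0$. Unless we say otherwise, $S$ is the whole sample. The values of $t$ and $W$ when $x=X_i$ and $S$ consists of the other $n-1$ observations are written $t_i$ and $W_i$.

Define $\phi(t)=t-1-\log t$ and $\psi(t)=(t-1)^2/(t+1)$. Both are convex, $\phi\ge\psi/2$, and $\psi(t)$ is of the same order as $\min\{|t-1|,(t-1)^2\}$. For a probability density $K$,
$$L_n(K)=F\phi(t)+\int_{f=0}\hat f. \tag{2.1}$$
If $Y_i\in[0,1]$ is adapted to a filtration $(\mathcal F_i)$, then $E(e^{Y_i}|\mathcal F_{i-1})\le\exp\{2E(Y_i|\mathcal F_{i-1})\}$. Hence
$$P\Big\{\sum Y_i>2\sum E(Y_i|\mathcal F_{i-1})+s\Big\}\le e^{-s}. \tag{2.2}$$

**LEMMA 2.5.** *If $\zeta_1,\dots,\zeta_m$ are independent, identically distributed and nonnegative, with sum $t$, and $m\ge4$, then $mE\min(\zeta_1,\zeta_1^2)\le C\{E\psi(t)+m^{-1}\}$.*

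PROOF. Put $\mu=Et$. If $\mu>2$, the left side is at most $\mu\le6\psi(\mu)\le6E\psi(t)$. Otherwise let $v=mE(e^{-\zeta_1}-1+\zeta_1)$, which is at least a constant multiple of the left side. Then
$$\log Ee^{1-t}=1+m\log\{1-(\mu-v)/m\}\ge1-\mu+v-4/m.$$
On the other hand $e^{1-t}\le1+(1-t)+C\psi(t)$, so that $\log Ee^{1-t}\le1-\mu+CE\psi(t)$. □

**PROOF OF THEOREM 2.2.** Write $l=l_n(K)$. Jensen's and Pinsker's inequalities give $\|f-f*K\|_1^2\le2l$. The characteristic function of $f$ exceeds $\frac12$ in modulus on some ball about the origin. For $\omega$ in that ball, therefore, $\int(1-\cos\omega\cdot z)K(z)\,dz\lesssim l^{1/2}$. Averaging over $\omega$ gives
$$\int\min(1,|z|^2)K(z)\,dz\lesssim l^{1/2}. \tag{2.3}$$
Next apply Lemma 2.5 at each $x$ and use (2.1), whose last term accounts for the set where $f(x)=0$. For every $r>0$,
$$l+n^{-1}\gtrsim\iint\frac{f(z)K(x-z)^2}{K(x-z)+nf(x)}\,dx\,dz\ge\Big(\int_{B_r}K\Big)^2\int\frac{f(z)\,dz}{1+nF(z+B_r)}, \tag{2.4}$$
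the second step being the Cauchy–Schwarz inequality on $z+B_r$.

The maximal function of $f$ is finite almost everywhere, so the last integral is at least $c/(1+nr^d)$. If $l$ is small, (2.3) shows that $\int_{B_r}K\ge\frac12$ for $r=Cl^{1/4}$. Thus $(l+n^{-1})(1+nl^{d/4})\ge c$, which implies the theorem. □

**PROOF OF PROPOSITION 2.4.** Let $\delta_0$ be the unit mass at the origin. Put $D=p(U-\delta_0)$, $q=2\log(1/\rho)$ and $\Gamma_s=e^{-s}\sum_js^jK^{*j}/j!$. We first show that, for $s\ge1$,
$$|D*\Gamma_s|\le Cq^3s^{-1}\Gamma_s+\mathsf R_s, \tag{2.5}$$
where $\mathsf R_s$ is a measure of mass at most $Cq^3\rho^2$.

Call a signed measure *simple* if it has the form $\sigma=gU-(\int g\,dU)\delta_0$ with $|g|\le2^d$. The measure $\Gamma_s$ is the law of the sum $T$ of the points of a Poisson process with intensity $sK$. That process is the superposition of a process $\Pi$ with intensity $spU$ and an independent one. Mecke's formula [14, Chapter 4] gives
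$$(\sigma*\Gamma_s)(\cdot)=E\{\theta\,I(T\in\cdot)\},\qquad\theta=(sp)^{-1}\sum_{z\in\Pi}g(z)-\int g\,dU.$$
By Bernstein's inequality, $\|\theta\|_q\le Cq\omega$, where $\omega=\max\{(sp)^{-1/2},(sp)^{-1}\}$. Splitting according as $|\theta|\le e\|\theta\|_q$ or not, we get
$$|\sigma*\Gamma_s|\le Cq\omega\,\Gamma_s+\text{a measure of mass at most }Cq\omega e^{-q}. \tag{2.6}$$

If $sp\le1$, take $\sigma=U-\delta_0$ to obtain (2.5). Suppose $sp>1$. Let $V$ be uniform on the ball of half the radius, and let $V_z$ be its translate by $z$. Then
$$U-\delta_0=-(U-\delta_0)*\{2(V-\delta_0)+(V-\delta_0)^{*2}\}+\tfrac12\int(V_{z/2}-V_{-z/2})^{*2}\,U(dz).$$
Each term is a convolution of two or three simple measures. Split $\Gamma_s$ into as many equal factors and apply (2.6) to each. This gains a factor $(sp)^{-1}$ at least, and (2.5) follows.

Now let $J$ be the least integer with $4^J\rho\ge1$. Put $f_j=f*\Gamma_{2^j}$ and $\chi_j=(f-f_j)^2/(f+f_j)$. Convolution contracts $H$, so $H(f,f*K^{*i})\le i\rho^{1/2}$. By convexity of $H^2$, it follows that $\int\chi_j\lesssim4^j\rho$.

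Let $\tau(x)$ be the first $j\in\{0,\dots,J\}$ with $f_j(x)>2f(x)$, or $J+1$ if there is none. Then $F(\tau=j)\lesssim4^j\rho$ for each $j\le J+1$. In particular we may discard the set where $\tau\le1$. Elsewhere,
$$D*f=D*(f-f_0)+\sum_{j\le\tau-2}D*\Gamma_{2^j}*(f-f_j)+D*\Gamma_{2^{\tau-1}}*f .$$
For $j\le\tau-2$, the Cauchy–Schwarz inequality gives
$$(\Gamma_{2^j}*|f-f_j|)^2\le(f_j+f_{j+1})\,(\Gamma_{2^j}*\chi_j)\le4f\,(\Gamma_{2^j}*\chi_j).$$
Use $|D|\le K+\delta_0\le e\Gamma_1$ for the first term of the expansion, and (2.5) for the others. We obtain $|D*f|\lesssim u+v$, where
$$u=q^3\sum_{j<J}2^{-j}\{f\,(\Gamma_{2^j}*\chi_j)\}^{1/2}+q^32^{-\tau}f,\qquad v=\sum_{j\le J}\mathsf R_{2^j}*(f+f_j).$$
Finally, $\min\{f,(u+v)^2/f\}\le2u^2/f+2v$, while $\int u^2/f\lesssim q^6J^2\rho$, $\int v\lesssim Jq^3\rho^2$ and $J\lesssim q$. □

**PROOF OF THEOREM 2.1.** There are four steps. We call an event *negligible* if it does not depend on $K$ and has probability $O(n^{-5})$.

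*Step 1: Truncation.* By (1.1) and Hölder's and Markov's inequalities, there is $\delta_1>0$ such that
$$F(B)\le C|B|^{\delta_1}\ \text{ for all Borel }B,\qquad F(f\le s)\le Cs^{\delta_1}. \tag{2.7}$$
Choose $A_0$ so that $F(f<n^{-A_0})\le n^{-6}$ and so that, outside a negligible event,
$$\min_i f(X_i)\ge n^{-A_0},\qquad\min_{i\ne j}|X_i-X_j|>n^{-A_0}. \tag{2.8}$$
For a large constant $A$, put $\eta=n^{-A}$, $\Lambda=A\log n$ and
$$\ell(t)=\log\{(t+\eta)/(1+\eta t)\}.$$
This function is increasing and concave, with $\ell(1)=0$, $|\ell|\le\Lambda$, $\ell'(t)\le\min(t^{-1},\eta^{-1})$ and $|\ell''(t)|\le t^{-2}$. Treating $u\ge t/2$ and $u<t/2$ separately, we find that
$$0\le\ell(t)+\ell'(t)(u-t)-\ell(u)\le8\Lambda(u/t-1)^2,\qquad t>0,\ u\ge0. \tag{2.9}$$

For any $K\ge0$ with $\int K\le1$, and $S=\{X_1,\dots,X_m\}$, define
$$L_m^\circ=-F\ell(t),\qquad l_m^\circ=EL_m^\circ,\qquad\rho_m=l_m^\circ+n^{-1}.$$
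Also put $CV^\circ=n^{-1}\sum\ell(t_i)$. Since $\ell(t)\le\log(t+\eta)$ and $|\psi'|\le3$,
$$\tfrac12F\psi(t)+(1-Ft)\le L_m^\circ+3\eta. \tag{2.10}$$
Both terms on the left are nonnegative, so $\rho_m\ge1/(2n)$.

For $0<\delta_2\le1$ we have $-\eta t\le\ell(t)-\log t\le(\eta/t)^{\delta_2}/\delta_2$. For a kernel $K^+$, we have $1/t\le n^2f(x)/G(x-X_j)$ for any $j\in S$, and (1.1) gives $E\{f(X_1)/G(X_1-X_2)\}^{\delta_2}<\infty$ for small $\delta_2$. Also $Ft\le1$. Under (2.8), $t_i\lesssim n^{(d+1)A_0}$, because $K^+(z)\lesssim|z|^{-d}$. Hence, if $A$ is large, the quantities
$$l_n,\quad L_n,\quad CV-Q_n\qquad\text{differ by }O(n^{-2})\text{ from}\qquad l_n^\circ,\quad L_n^\circ,\quad CV^\circ, \tag{2.11}$$
respectively, uniformly over kernels $K^+$ and outside a negligible event.

Next let $M=n^{A_1}$ and $|B_{r_0}|=1/M$. Flatten $K^+$ on $B_{r_0}$ to its value at radius $r_0$, and then replace values below $1/M$ by zero. Outside $B_{r_0}$ this lowers the kernel by at most $1/M$. So $\ell(t)$ changes by at most $n^{A+A_0}/M$, unless $f(x)<n^{-A_0}$ or $x$ is within $r_0$ of a point of $S$. By (2.7) and (2.8), the three truncated quantities in (2.11) change by $O(n^{-2})$ if $A_1$ is large.

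It therefore suffices to prove the theorem for $l_n^\circ$, $L_n^\circ$ and $CV^\circ$, uniformly over the following class $\mathcal K_M$. Its members are radially nonincreasing, have mass at most 1, and take values in $\{0\}\cup[1/M,M]$. For $y>0$, each nonempty level set $B(y)=\{K\ge y\}$ is a closed ball with volume in $[1/M,M]$.

*Step 2: A single kernel.* For $m<n$, let $HO_m$ be the average, over all sets $S$ of $m$ observations, of the hold-out criterion $(n-m)^{-1}\sum_{i\notin S}\ell\{t(X_i)\}$.

**LEMMA 2.6.** *Let $K$ be radially nonincreasing with $\int K\le1$. Let $n/2\le m\le n$ and $q\ge\log n$. Then*
$$\|L_m^\circ-l_m^\circ\|_q\lesssim q^4\Lambda^3(\rho_m/n)^{1/2}, \tag{2.12}$$
*and, if $m<n$,*
$$\|HO_m+l_m^\circ\|_q\lesssim\{n/(n-m)\}\,q^4\Lambda^3(\rho_m/n)^{1/2}. \tag{2.13}$$

PROOF. Suppose that $Z$ is a function of independent variables $X_j$, and that $Z-D_j$ does not depend on $X_j$. The martingale differences of $Z$ are then $E(D_j|\mathcal F_j)-E(D_j|\mathcal F_{j-1})$. We use Burkholder's square function inequality [3], whose constant is $O(q)$. We also use the dual of Doob's inequality: $\|\sum E(a_j|\mathcal F_j)\|_s\le s\|\sum a_j\|_s$ for $a_j\ge0$, $s\ge1$ and any filtration. Together they give
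$$\|Z-EZ\|_q^2\le Cq^3\Big\|\sum D_j^2\Big\|_{q/2}. \tag{2.14}$$

Take $Z=F\ell(t)$ and $D_j=Fe_j-o_j$, where
$$e_j=\ell(t)-\ell(t-\zeta_j)-\zeta_j,\qquad o_j=m^{-1}-F\zeta_j\in[0,m^{-1}].$$
Put $Y=L_m^\circ+3\eta$. By (2.10), $\sum o_j^2\le(1-Ft)/m\le Y/m$. By (2.9), $|e_j|\le|\ell'(t)-1|\zeta_j+8\Lambda w_j^2$.

Where $t\ge\frac12$, this gives $|e_j|\lesssim\Lambda\zeta_j\{\min(1,|t-1|)+\eta+w_j\}$. Apply the Cauchy–Schwarz inequality with $F\zeta_j\le1/m$. Since $t\min\{1,(t-1)^2\}\le6\psi(t)$, and $w_j\le\min(1,2\zeta_j)$ on this set,
$$\sum_j[F\{|e_j|I(t\ge\tfrac12)\}]^2\lesssim\Lambda^2n^{-1}(Y+V+\eta^2),\qquad V=\sum_jF\min(\zeta_j,\zeta_j^2).$$
The terms of $V$ are independent and lie in $[0,1/m]$. So Lemma 2.5, (2.10) and (2.2) yield $\|V\|_q\lesssim\rho_m+q/n$.

Where $t<\frac12$ we have $|e_j|\lesssim\Lambda w_j$. Therefore
$$\sum_j[F\{|e_j|I(t<\tfrac12)\}]^2\lesssim\Lambda^2\Theta\,F(t<\tfrac12)\lesssim\Lambda^2\Theta Y,\qquad\Theta=\max_jFw_j .$$
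By monotonicity of $K$, $w_j(x)$ is at most the reciprocal of the number of points of $S$ in the ball $x+B_{|x-X_j|}$. Let $\pi(x)$ be the $F$-measure of this ball. Given $X_j$, that number is one plus a binomial $(m-1,\pi(x))$ variable. By Chernoff's bound, the conditional $L^q$ norm of $w_j(x)$ is at most $C\min\{1,q/(n\pi(x))\}$.

The covering lemma [8, Lemma 11.1] states that $F\{x:F(x+B_{|x-z|})\le a\}\le C_da$ for all $z$ and $a$. Minkowski's inequality now gives $\|Fw_j\|_q\lesssim q\Lambda/n$. Since $m^{1/q}\le e$, the same bound holds for $\|\Theta\|_q$.

Let $\sigma$ be the left side of (2.12). Then $\|Y\|_q\le\rho_m+\sigma$, and (2.14) becomes $\sigma^2\lesssim q^4\Lambda^3(\rho_m+\sigma)/n$. This proves (2.12).

For (2.13) it suffices, by the triangle inequality, to treat one set $S$. Given $S$, the terms $\ell\{t(X_i)\}$ are independent and bounded by $\Lambda$. They have mean $-L_m^\circ$ and second moment at most $C\Lambda^2F\psi(t)\lesssim\Lambda^2Y$. Bernstein's inequality and (2.12) complete the proof. □

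*Step 3: Layers.* Let $S$ have size $m=n$ or $n-1$. For a layer $yI_B$, where $B=B_r$, put
$$a=\frac y{mf(x)},\qquad N=\#\{j\in S:x-X_j\in B\},\qquad\xi=\min\{1,(aN-y|B|)^2+a^2N\}.$$
For $K\in\mathcal K_M$, let $a_y,N_y,\xi_y$ refer to the layer $yI_{B(y)}$, and define
$$\Xi=1-\int K+\int_{1/(2M)}^M\xi_y\,\frac{dy}y .$$
Write $\Xi_i$ for its leave-one-out value at $X_i$.

**LEMMA 2.7.** *Outside a negligible event, for all $K\in\mathcal K_M$,*
$$F\Xi+n^{-1}\sum_i\Xi_i+EF\Xi\lesssim\Lambda^{11}\rho_n(K).$$

PROOF. First fix a layer with $y|B|\le2$. Taking $m=n$ in the definition of $a$, put
$$\mu=nF(x+B),\qquad b=a\mu-y|B|,\qquad\beta=\min\{1,b^2+\mu\min(a,a^2)\},\qquad\kappa=\min(1,a^2)I(\mu<1).$$
Using $m=n-1$ in $\xi$ alters $a$ by a bounded factor and leaves $E(aN)$ unchanged, so the bounds below hold for both values of $m$.

Let $C_0$ be any constant. At each $x$, Bernstein's inequality gives $|N-EN|\lesssim\Lambda\max(1,\mu)^{1/2}$ with probability at least $1-n^{-C_0}$. On that event,
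$$\xi\lesssim\Lambda^2\{\beta+\kappa I(N\ge1)\}, \tag{2.15}$$
as one sees by considering the three cases $\mu\ge1$; $\mu<1$ and $N=0$; $\mu<1$ and $N\ge1$. With probability at least $1-2n^{2-C_0}$, (2.15) holds at every $X_i$ in its leave-one-out form, and also for all $x$ outside a set of $F$-measure $n^{-2}$.

Put $k(z)=F\{\kappa I(x-z\in B)\}$. Since $\kappa\le a$, we have $k\le2/n$. Since $\kappa\mu\le\beta$, we have $nEk(X_1)\le F\beta$. Thus (2.2) bounds both $\sum_jk(X_j)$ and $n^{-1}\sum_i\beta(X_i)$ by $C(F\beta+\Lambda/n)$, with probability $1-O(n^{-C_0})$. Also $F\{\kappa I(N\ge1)\}\le\sum_jk(X_j)$.

For the leave-one-out sum, consider the variables $\kappa(X_i)I(X_i-X_j\in B\text{ for some }j<i)$. They lie in $[0,1]$, and their conditional means given $X_1,\dots,X_{i-1}$ are at most $\sum_jk(X_j)$. Apply (2.2) to them, and again with the order of the sample reversed. We conclude that, with probability $1-O(n^{2-C_0})$,
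$$F\xi+n^{-1}\sum_i\xi(X_i)+EF\xi\lesssim\Lambda^2(F\beta+\Lambda/n). \tag{2.16}$$

To make this uniform, take the grid of multiples of $n^{-A_2}$ in $[0,3M]$. Of any two distinct pairs of observations, one contains a point which the other does not. Conditioning on the remaining points and applying (2.7) to a thin shell, we see that for large $A_2$, outside a negligible event, no closed grid interval contains two of the distances $|X_i-X_j|$. Every radius in this range can then be rounded to an adjacent grid point *without changing which pairs of observations lie within that radius*.

Round $y$ as well. Where $f(x)\ge n^{-A_0}$, the functions $\xi$ and $\beta$ are Lipschitz in $y$, $|B|$ and $\mu$, with constants polynomial in $n$ and not depending on $A_2$. The count $N$ changes only on $n$ thin shells. By (2.7) and (2.8), each term of (2.16) changes by $O(\Lambda^2n^{-2})$ if $A_2$ is large. The grid has polynomial size. Taking $C_0$ large, we obtain (2.16) simultaneously for all layers of members of $\mathcal K_M$ with $y\ge1/(2M)$.

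It remains to bound $F\beta$ when $yI_B\le K$. Write $\rho=\rho_n(K)$. Since $\mu\min(a,a^2)\le nE\min(\zeta_1,\zeta_1^2)$, Lemma 2.5 and (2.10) give $F\{\mu\min(a,a^2)\}\lesssim\rho$. By (2.10) and convexity of $\psi$,
$$1-\int K\lesssim\rho,\qquad H^2(f,f*K)\le EF\psi(t)+E(1-Ft)\lesssim\rho.$$
Complete $K$ to a probability measure by adding an atom at the origin; the bound on $H^2$ persists. Now $b=p(f*U-f)/f$, with $p=y|B|$ and $U$ uniform on $B$. So Proposition 2.4 gives $F\min(1,b^2)\lesssim\Lambda^8\rho$, the bound being trivial if $\rho$ is not small. Integrating (2.16) against $dy/y$ proves the lemma. □

We record how $\Xi$ will be used. Put $d_y=a_yN_y-y|B(y)|$. Then
$$t-\int K=\int_0^Md_y\frac{dy}y,\qquad\sum_j\zeta_j^2=2\int_0^Ma_y^2N_y\frac{dy}y,\qquad a_yN_y\le t,\qquad y|B(y)|\le1 .$$
The set $B(y)$ is constant for $y\le1/M$. So in each integral the part below $1/(2M)$ is at most as large, in modulus, as the part between $1/(2M)$ and $1/M$.

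If $t\ge\frac12$, both $d_y^2/t^2$ and $a_y^2N_y/t^2$ are at most $4\xi_y$. If $t<\frac12$, then $|d_y|\le1$, and either $\int K<\frac34$ or $|t-\int K|\ge\frac14$. In both cases $\Lambda\Xi\gtrsim1$, in the second by the Cauchy–Schwarz inequality. Since $W\le1$, we have shown that
$$I(t<\tfrac12)+W+I(t\ge\tfrac12)\,t^{-2}\int_{1/M}^Md_y^2\frac{dy}y\lesssim\Lambda\Xi. \tag{2.17}$$

*Step 4: Reduction to step functions.* Let $n^{-1}\le\varepsilon\le\frac14$, $K\in\mathcal K_M$ and $\rho=\rho_n(K)$. Partition the levels $(0,\sup K]$ into $(0,1/M]$ and $O(\Lambda/\varepsilon)$ further intervals, on each of which both $y$ and $|B(y)|$ vary by a factor of at most $1+\varepsilon$. This is possible because $|B(y)|$ is monotone and lies in $[1/M,M]$.

For each interval $I_s$, put $\pi_s=\int_{I_s}|B(y)|\,dy$, and independently draw $y_s\in I_s$ with density $|B(y)|/\pi_s$. Define
$$K'=\sum_s\pi_s\,I_{B(y_s)}/|B(y_s)| .$$
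Write $E'$ for expectation over these draws, and use primes for quantities computed from $K'$.

We have $E'K'=K$ and $\int K'=\int K$. The height of the $s$th step is within a factor $1+\varepsilon$ of the length of $I_s$, and at most one interval straddles the level $K(z)$. Hence $|K'-K|\le3\varepsilon K$ pointwise, and $W'\lesssim W$.

The first interval contributes no variance. On each of the others $\pi_s\le2\varepsilon y|B(y)|$, whence
$$E'(t'-t)^2\le\sum_{s>1}\pi_s\int_{I_s}|B(y)|\Big\{\frac{d_y}{y|B(y)|}\Big\}^2dy\le2\varepsilon\int_{1/M}^Md_y^2\frac{dy}y .$$
Use this when $t\ge\frac12$, and $|t'-t|\le3\varepsilon t$ when $t<\frac12$. Then (2.9) and (2.17) give $0\le\ell(t)-E'\ell(t')\lesssim\varepsilon\Lambda^2\Xi$. By Lemma 2.7,
$$|E'T(K')-T(K)|\lesssim\varepsilon\Lambda^{13}\rho\qquad\text{for }T=L_n^\circ,\ l_n^\circ,\ CV^\circ . \tag{2.18}$$

Put $m=n-\lceil\varepsilon n\rceil$. Suppose a set of $n$ or $n-1$ points is thinned at random to $m$ points. The new value of $t$ has the old value as its mean, and its variance is at most $C\varepsilon t^2W$, by the formula for sampling without replacement. So (2.9), (2.17) and Lemma 2.7 show that, for every realisation of $K'$,
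$$0\le CV^\circ(K')-HO_m(K')\lesssim\varepsilon\Lambda^{13}\rho,\qquad0\le l_m^\circ(K')-l_n^\circ(K')\lesssim\varepsilon\Lambda^{13}\rho. \tag{2.19}$$

Round the radii of $K'$ as in Step 3. Shrink its heights just enough to keep the mass at most 1, and round them down to the grid. The kernel changes by at most $n^{C-A_2}$, both in $L^1$ and at the points $X_i-X_j$, where $C$ does not depend on $A_2$. Since $\ell'\le\eta^{-1}$, the quantities $L_n^\circ,l_n^\circ,l_m^\circ$ and $HO_m$ change by $O(n^{-2})$ if $A_2$ was chosen large enough.

There are at most $\exp(C\Lambda^2/\varepsilon)$ rounded kernels. Apply Lemma 2.6 to each, with $q$ a large multiple of $\Lambda^2/\varepsilon$, and use $P(|Z|>e\|Z\|_q)\le e^{-q}$. Outside a negligible event, for all $K$ and all realisations of $K'$,
$$|L_n^\circ(K')-l_n^\circ(K')|+|HO_m(K')+l_m^\circ(K')|\lesssim(\Lambda/\varepsilon)^{11}\{\rho_m(K')/n\}^{1/2}.$$
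Take $E'$ on both sides. By (2.18) and (2.19), $E'\rho_m(K')\lesssim\Lambda^{13}\rho$, and so
$$|L_n^\circ(K)-l_n^\circ(K)|+|CV^\circ(K)+l_n^\circ(K)|\lesssim\varepsilon\Lambda^{13}\rho+(\Lambda/\varepsilon)^{18}(\rho/n)^{1/2}\lesssim\varepsilon\Lambda^{13}\rho+(\Lambda/\varepsilon)^{37}n^{-1}.$$
Replacing $\varepsilon$ by $\varepsilon\Lambda^{-14}$ and recalling Step 1 completes the proof. □

**PROOF OF THEOREM 2.3.** Passing from $K$ to $K^+$ increases each of $L_n$, $l_n$ and $-CV$ by at most $2/n$. Take $\varepsilon=n^{-c}$ in Theorem 2.1, with $c$ small, and use Theorem 2.2. With probability at least $1-n^{-4}$, both $L_n(K^+)$ and $Q_n-CV(K^+)$ equal $\{1+O(n^{-c})\}l_n(K^+)$, uniformly in $K\in\mathcal K$. Also $CV(\hat K^+)\ge CV(K^+)-2/n$ for every $K\in\mathcal K$. The almost sure statements follow from these facts and the Borel–Cantelli lemma.

Finally, $0\le L_n(\hat K^+)\lesssim\log n+\log(1+|X_1|)$ always. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(n^{-2}\log n)$ to the mean. □

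## 3. The shape of the selected kernel

By Theorem 2.3, the sequence $\hat K^+$ almost surely satisfies $l_n(K_n)/l_n^*\to1$. We therefore describe all sequences $K_n\in\mathcal K$ with this property, which we call *optimal*. For $k\in\mathcal K$, put $v(k)=(2d)^{-1}\int|z|^2k(z)\,dz$.

**3.1. Densities with compact support.** Let $d=1$ and assume:

(3.1) $f$ vanishes outside $(0,a)$, and is positive and twice continuously differentiable inside. For some $c_1,c_2>0$ and $\alpha_1,\alpha_2>3$, $f(x)\sim c_1x^{\alpha_1}$ and $f(a-x)\sim c_2x^{\alpha_2}$ as $x\downarrow0$. For $x\le a/2$, $|f''(x)|\le Cx^{\alpha_1-2}$ and $|f''(a-x)|\le Cx^{\alpha_2-2}$.

Put $h=n^{-1/5}$, $\mathcal I=\int_0^a(f'')^2/f$ and $w=(15a/\mathcal I)^{1/5}$.

**THEOREM 3.1.** *Under (3.1), with probability one,*
$$h\hat K(hz)\to\frac3{4w}\Big(1-\frac{z^2}{w^2}\Big)_+\ \text{ in }L^1,\qquad n^{4/5}L_n(\hat K^+)\to\frac{3a}{8w}.$$

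**3.2. Densities with power tails.** Let $d\ge1$ and assume:

(3.2) $f$ is positive and twice continuously differentiable, with second derivatives bounded in modulus by $Cf$. As $|x|\to\infty$, $f(x)/\lambda(x)\to1$, where $\lambda$ is positive, continuous and homogeneous of degree $-\alpha$ on $\mathbb R^d\setminus\{0\}$, and $\alpha>d$.

Student densities are examples. Let $\bar\lambda(u)$ be the average of $\lambda$ over the sphere of radius $|u|$. Put $\theta=1-d/\alpha$, and define two scales by
$$h=n^{-\theta/(4+d\theta)},\qquad R^\alpha=nh^d,\qquad\text{so that }R^{d-\alpha}=h^4 .$$
In this case define
$$\mathcal I=\inf_\nu\int\Big(\Delta f+\nu*f-f\int\nu\Big)^2\Big/f,$$
where $\nu\ge0$ ranges over bounded, compactly supported, radially nonincreasing functions. The infimum allows for kernels which cancel part of their bias by spreading mass of order $h^2$ over a fixed range.

For $k\in\mathcal K$, let $Z_u$ be the sum of the values of $k$ at the points of a Poisson process on $\mathbb R^d$ with constant intensity $\lambda(u)$. For radially nonincreasing $g\ge0$ on $\mathbb R^d\setminus\{0\}$, put
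$$J(k,g)=\int\lambda(u)\,E\phi\Big\{\frac{Z_u+g(u)}{\lambda(u)}\Big\}du+\tfrac12\mathcal I\,v(k)^2 .$$

**THEOREM 3.2.** *Assume (3.2).*

(i) *The functional $J$ has a minimiser $(k_*,g_*)$, unique up to null sets, and $0<J(k_*,g_*)<\infty$. Moreover $0<g_*\le\bar\lambda$, and $g_*(u)/\bar\lambda(u)\to1$ as $|u|\to\infty$.*

(ii) *With probability one, $h^{-4}L_n(\hat K^+)\to J(k_*,g_*)$,*
$$h^d\hat K(hz)\to k_*(z)\ \text{ in }L^1,\qquad R^\alpha\hat K(Ru)\to g_*(u)\ \text{ at continuity points of }g_* .$$

(iii) *If $K\in\mathcal K$ is fixed and $\int|z|^\alpha K<\infty$, then*
$$\liminf_{n\to\infty}\ \inf_{s>0}\ l_n\{s^{-d}K(\cdot/s)\}\big/EL_n(\hat K^+)>1 .$$

REMARK 3.1. Part (iii) covers every kernel admitted in Theorem 3.2 of [13], when the two tail exponents are equal. The function $g_*$ supplies probability to the gaps between isolated observations, which a rescaled kernel with an $\alpha$th moment cannot do to first order. We have no closed form for $k_*$.

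**3.3. Proofs.** We begin with a compactness property common to the two cases.

**LEMMA 3.3.** *Assume (3.1) or (3.2). Let $K_n\in\mathcal K$ and $l_n(K_n)=O(h^4)$. Every subsequence has a further subsequence along which $h^dK_n(h\,\cdot)$ converges in $L^1$ to some $k\in\mathcal K$, $h^{-2}K_n\to\nu$ almost everywhere, and, wherever $f(x)>0$,*
$$h^{-2}(f*K_n-f)(x)\to\mathcal Af(x)-\kappa f(x),$$
$$\mathcal Af(x)=v'\Delta f(x)+\tfrac12\int\{f(x+z)+f(x-z)-2f(x)\}\nu(z)\,dz .$$
*Here $v'\ge v(k)$, $\kappa\ge0$, $\nu$ is radially nonincreasing, and $\int\min(1,|z|^2)\nu<\infty$.*

PROOF. By (2.3),
$$\int\min(1,|z|^2)K_n\lesssim h^2, \tag{3.3}$$
so the rescaled kernels are tight. Take $r=\epsilon h$ in (2.4). For large $n$, the last integral there is at least $ch^4/\epsilon$ under (3.1), and at least $ch^4\epsilon^{-d\theta}$ under (3.2). Hence no mass of the rescaled kernels collapses to the origin. Helly's and Scheffé's theorems give $k$, and Helly's theorem gives $\nu$.

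Regard $h^{-2}\min(1,|z|^2)K_n(z)\,dz$ as a measure in the radial variable on $[0,\infty]$, and pass to a weak limit. Call its atoms at $0$ and $\infty$ $2dv'$ and $\kappa$. Fatou's lemma gives $v'\ge v(k)$. The spherical average of $\{f(x+z)-f(x)\}/\min(1,|z|^2)$ is continuous on $[0,\infty]$, with end values $\Delta f(x)/(2d)$ and $-f(x)$. This yields the stated limit. □

Put $b(x)=Et=(f*K_n)(x)/f(x)$. We shall use the identity
$$E\phi(t)=\phi(b)+E\phi(t/b). \tag{3.4}$$

**PROOF OF THEOREM 3.1.** Put $J(k)=\frac12a\int k^2+\frac12\mathcal Iv(k)^2$. Among densities with a given second moment, $\int k^2$ is uniquely minimised by the Epanechnikov kernel [11]. For half-width $s$ that kernel has $J=3a/(10s)+\mathcal Is^4/200$. So $J$ has the unique minimiser $k_*$ displayed in the theorem, and $J(k_*)=3a/(8w)$.

Theorems 2.1 and 2.2 of [13] state that, under (3.1), $l_n\{h^{-1}k(\cdot/h)\}\sim h^4J(k)$ for any bounded symmetric density $k$ with all moments finite and $k(z)\ge ce^{-C|z|}$. Mixing $k_*$ with a small multiple of the double exponential density, we get $\limsup h^{-4}l_n^*\le J(k_*)$.

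Now let $K_n$ be optimal, and take a subsequence as in Lemma 3.3. By (2.1), $\int_{f=0}f*K_n=O(h^4)$. This forces $\kappa=0$. It also forces $\nu=0$, since otherwise $\nu$ is positive near the origin and $\int_{f=0}f*\nu>0$. By Fatou's lemma,
$$\liminf h^{-4}F\phi(b)\ge\tfrac12\mathcal Iv(k)^2 .$$

Fix $x\in(0,a)$. Let $\mathcal F$ record the indices and positions of those observations with $\epsilon h\le|X_j-x|\le h/\epsilon$. Then $E(t|\mathcal F)$ is a sum of independent terms. The term for such an observation is $\zeta_j=O\{(nh)^{-1}\}$, and the term for any other is a constant of order $n^{-1}$. By Lindeberg's theorem, $(nh)^{1/2}\{E(t|\mathcal F)-b\}$ is asymptotically normal, with mean zero and variance $f(x)^{-1}\int_{\epsilon\le|z|\le1/\epsilon}k^2$.

Since $b\to1$, Jensen's inequality and Fatou's lemma give, on letting $\epsilon\to0$,
$$\liminf nh\,E\phi(t/b)\ge\frac1{2f(x)}\int k^2 .$$
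Integrate against $f$, and use (3.4) and $nh=h^{-4}$. We obtain $\liminf h^{-4}l_n(K_n)\ge J(k)$. Hence $k=k_*$ and $h^{-4}l_n^*\to J(k_*)$. Theorem 2.3 and the bound $\|\hat K-\hat K^+\|_1\le2/n$ finish the proof. □

**PROOF OF THEOREM 3.2.** Note that $f(x)$ is of the same order as $(1+|x|)^{-\alpha}$. Note also that $\mathcal I>0$. Indeed, for any $\nu$, the square root of the integral defining $\mathcal I$ dominates the $L^1$ norm of $\Delta f+\nu*f-f\int\nu$. That norm is at least $|\omega|^2|Ee^{i\omega\cdot X_1}|$ for every $\omega$.

*The Poisson limit.* Suppose that $K_n$ satisfies (3.3), that $h^dK_n(h\,\cdot)\to k$ in $L^1$, and that $R^\alpha K_n(Ru)\to g(u)$ at continuity points. We claim that at such a point $u\ne0$,
$$t(Ru)\to\{Z_u+g(u)\}/\lambda(u)\quad\text{in distribution}. \tag{3.5}$$
We have $nh^df(Ru)\to\lambda(u)$. Divide the observations into three groups.

- Those within $Ah$ of $Ru$ form, after rescaling, a process converging to a Poisson process with intensity $\lambda(u)$. Their contribution converges to $Z_u/\lambda(u)$ as $n\to\infty$ and then $A\to\infty$.
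- Those in $B_{\epsilon R}$ make up a proportion of the sample which tends to one. By monotonicity, their contribution lies asymptotically between the values of $g$ at radii $|u|\pm2\epsilon$, divided by $\lambda(u)$.
- The rest contribute a nonnegative amount with mean at most $C(\epsilon,u)\int_{|z|>Ah}K_n\le C(\epsilon,u)A^{-2}$.

Letting $A\to\infty$ and then $\epsilon\to0$ proves (3.5).

*Lower bound.* Let $l_n(K_n)=O(h^4)$, and take a subsequence as in Lemma 3.3. For each $u\neq0$, $R^\alpha K_n(Ru)$ is bounded. Otherwise $b\to\infty$ uniformly on $R|u|/4\le|x|\le R|u|/2$, along a subsequence, and this set has $F$-measure of order $h^4$. By Helly's theorem we may assume that $R^\alpha K_n(Ru)\to g(u)$ at continuity points.

Apply Fatou's lemma on the disjoint regions $|x|\le1/\epsilon$ and $\epsilon R\le|x|\le R/\epsilon$. Use (3.4) and Lemma 3.3 on the first, and (3.5) on the second. Letting $\epsilon\to0$, we get
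$$\liminf h^{-4}l_n(K_n)\ge\tfrac12\int\frac{(\mathcal Af-\kappa f)^2}f+\int\lambda\,E\phi\{(Z_u+g)/\lambda\}\,du .$$
Since $\int\mathcal Af=0$, the first integral is at least $\int(\mathcal Af)^2/f$, which is therefore finite.

Replace $\nu$ by $\min(\nu,A)I_{B_A}$ and let $A\to\infty$. The part of $\mathcal Af$ arising from $|z|\le1$ changes by $o(1)f$, uniformly in $x$. The part arising from $|z|>1$ converges in $L^2(dx/f)$, by dominated convergence. Hence $\int(\mathcal Af)^2/f\ge(v')^2\mathcal I$, and
$$\liminf h^{-4}l_n(K_n)\ge J(k,g). \tag{3.6}$$

*Upper bound.* Call a pair $(k,g)$ *regular* if $k$ is bounded, $v(k)<\infty$, and $g$ is bounded, integrable and at least a positive multiple of $(1+|u|)^{-\alpha}$. Take such a pair, and $\nu$ as in the definition of $\mathcal I$. Put
$$K_n(z)=c_nh^{-d}k(z/h)I(|z|\le1)+h^2\nu(z)+R^{-\alpha}g(z/R),$$
where $c_n=1+O(h^2)$ makes the mass equal to one. Then (3.5) applies.

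Let $\mu(x)=R^\alpha f(x)$. Taylor expansion gives
$$b-1=h^2\Big\{v(k)\Delta f+\nu*f-f\int\nu\Big\}\Big/f+h^2r_n(x)+O(1/\mu), \tag{3.7}$$
where $r_n$ is uniformly bounded and tends to zero pointwise. Since $K_n\lesssim h^{-d}$, we have $\zeta_j\lesssim1/\mu$. Therefore
$$\operatorname{var}t\lesssim b/\mu,\qquad P(t<b/2)\le e^{-cb\mu}.$$
Also $K_n(z)\gtrsim(R+|z|)^{-\alpha}$, so by Jensen's inequality
$$\log^+(1/t)\le C+\log(1+\mu)+\alpha n^{-1}\sum\log(1+|X_j|). \tag{3.8}$$
Consider three regions, with $\epsilon$ small.

On $|x|\le\epsilon R$ we have $|b-1|\lesssim h^2+\epsilon^\alpha$. The last three bounds give $E\phi(t/b)\lesssim1/\mu$, and $\int_{|x|\le\epsilon R}f/\mu\lesssim\epsilon^dh^4$. By (3.4) and (3.7), the contribution of this region to $h^{-4}l_n(K_n)$ is asymptotically
$$\tfrac12\int\Big\{v(k)\Delta f+\nu*f-f\int\nu\Big\}^2\Big/f,$$
up to an error which vanishes with $\epsilon$.

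On $\epsilon R<|x|<R/\epsilon$, both $t$ and $\log^+(1/t)$ are bounded in $L^2$. So (3.5) and bounded convergence show that the contribution converges to the corresponding part of the first term of $J$.

On $|x|\ge R/\epsilon$, use $\phi(t)\le t+\log^+(1/t)$ and (3.8). The contribution is at most $Ch^{-4}$ times the sum of the masses which $f$ and $K_n$ place outside $B_{R/(2\epsilon)}$. Its upper limit vanishes with $\epsilon$.

Thus $l_n(K_n)=O(h^4)$, and $J(k,g)<\infty$ by (3.6). Optimising over $\nu$ gives
$$\limsup h^{-4}l_n^*\le J(k,g) \tag{3.9}$$
for regular pairs.

Now take any pair with $J(k,g)<\infty$. Then $v(k)<\infty$. Also $g$ is integrable at infinity, because the first integrand of $J$ is at least $\lambda\phi(1+g/\lambda)\ge g/2-\lambda$. We make three changes.

1. Add $g_0=\epsilon(1+|u|)^{-\alpha}$ to $g$. Since $\phi'\le1$, this raises $J$ by at most $\int g_0$.
2. Replace $k$ on $B_\epsilon$ by its average there. This replaces $Z_u$ by a conditional expectation, so it does not raise the first term of $J$. It changes $v(k)$ by at most $\epsilon^2$.
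3. Replace $g$ by $\min(g,A)$. By convexity the integrand is dominated by the sum of those for $(k,g)$ and for the regular pair $(k,g_0)$. So $J$ converges as $A\to\infty$.

The result is a regular pair. Hence (3.9) holds for all pairs.

*Identification.* By (3.6) and (3.9), $h^{-4}l_n^*\to\inf J$, and every subsequential limit $(k,g)$ of an optimal sequence minimises $J$. The minimum is positive because $\mathcal Iv(k)^2>0$.

The functional $J$ is convex and $\phi$ is strictly convex. If two minimisers are computed from the same Poisson process, they must therefore give the same variable $Z_u+g(u)$, for almost all $u$. The sum of an integrable function over a Poisson process is almost surely constant only if the function vanishes almost everywhere. So the minimiser is unique. Part (ii) now follows from Theorem 2.3, since $R^\alpha G(Ru)/n=h^dG(Ru)\to0$.

*The tail of $g_*$.* The derivative of the first integrand of $J$ with respect to $g(u)$ is
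$$\Phi(u)=1-\lambda(u)E\{Z_u+g(u)\}^{-1}.$$
Its spherical average $\bar\Phi$ is at least $1-\bar\lambda/g$. So replacing $g_*$ by $\min(g_*,\bar\lambda)$ would lower $J$ unless $g_*\le\bar\lambda$.

Next add $sI_{B_r}$ to $g_*$ and let $s\downarrow0$. Monotone convergence gives
$$\int_{B_r}\Phi\ge0\qquad\text{for all }r>0. \tag{3.10}$$
As $|u|\to\infty$, $Z_u/\lambda(u)\to0$ in probability. For any $\epsilon>0$ and all large $|u|$, therefore,
$$\bar\Phi\le1-\frac{(1-\epsilon)\bar\lambda}{g_*+\epsilon\bar\lambda}\le2\epsilon .$$
Suppose that $g_*\le(1-2\gamma)\bar\lambda$ at arbitrarily large radii $r$, for some $\gamma\in(0,\frac12)$. By monotonicity, $g_*\le(1-\gamma)\bar\lambda$ on the shells $r\le|u|\le(1+\gamma')r$, for some $\gamma'>0$. On these shells $\bar\Phi\le-\gamma/2$ if $\epsilon$ is small. Since $\Phi\le1$ everywhere, the integral of $\Phi$ over $B_{(1+\gamma')r}$ is at most $O(1)+(C\epsilon-c)r^d$, where $c>0$ does not depend on $\epsilon$. This contradicts (3.10). Hence $g_*/\bar\lambda\to1$, and $g_*>0$ by monotonicity. This completes (i).

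If (iii) failed, then by Theorem 2.3 some sequence $s_n^{-d}K(\cdot/s_n)$ would be optimal along a subsequence. Convergence of its core to $k_*$ forces $s_n=O(h)$. The moment condition and monotonicity give $K(z)=o(|z|^{-\alpha-d})$. Therefore $R^\alpha s_n^{-d}K(Ru/s_n)\to0$, which contradicts $g_*>0$. □
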